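# Limits of stable benefit allocation in mixed-energy truck platooning with wake-dependent savings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai et al. showed that a platoon of electric and fuel-powered trucks always admits a core-stable benefit allocation when a follower's saving depends only on its energy type. This paper examines how far that guarantee extends when the saving also depends on the truck directly ahead. We first let the saving be the follower's energy coefficient times a smooth increasing function of the two trucks' sizes with a positive mixed derivative. Under every such wake law, all single-energy fleets have a nonempty core, whereas some mixed-energy fleet has an empty core whenever the two coefficients differ. If their relative gap is $\kappa\in(0,1]$, the smallest fleet with an empty core has $\Theta(\kappa^{-2})$ trucks, with constants depending on the law. We then let the truck ahead scale the saving by an arbitrary factor in $[1,1+\delta]$. For fleets with at least six trucks of each type, we determine the largest $\delta$ that guarantees a nonempty core. For six electric and nine fuel-powered trucks with the coefficients of Bai et al., it is exactly $6\%$.

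*Key words:* Mixed-energy truck platoon; coalitional game; empty core; traveling salesman game.

## 1 Introduction

The followers in a truck platoon save energy, while the leader saves little. Trucks of different carriers therefore need an agreement on sharing the benefit. The agreement is core-stable if no group of trucks could earn more in a platoon of its own. Stable sharing has been studied by Sun and Yin (2019) and Bouchery et al. (2022), among others.

Bai et al. (2025a) considered platoons containing both electric trucks (ETs) and fuel-powered trucks (FPTs), in which a follower saves $\epsilon_e$ or $\epsilon_f$ according to its type. Their Theorem 1 gives a core allocation for every composition of a single platoon. Up to additive terms, their game is the public-good provision game of Dehez (2013). They expect allocations with enough margin to survive small differences within a type, and leave that extension open. A sequel treats fleets exceeding the platoon size limit, still with type-based savings (Bai et al., 2025b). Chen and Hall (2026) study position-dependent savings for a single owner.

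One source of differences is the wake, since a large truck shelters its follower better than a small one. Once the saving depends on the truck ahead, the platoon game becomes the savings form of an asymmetric traveling salesman game. Traveling salesman games can have an empty core (Tamir, 1989; Potters et al., 1992), although the core is nonempty for symmetric Monge matrices (Okamoto, 2004). These results do not say whether a regular aerodynamic law can cause instability, whether the energy mix matters, or how much variation is safe.

In this paper, we answer these questions for a single platoon at one hub. Our contributions are the following.

- For smooth increasing wake laws with a positive mixed derivative, we give a core allocation for every single-energy fleet (Theorem 1).
- Under the same laws, we give a core allocation for every mixed-energy fleet with at most $c\kappa^{-2}$ trucks, where $\kappa=\epsilon_f/\epsilon_e-1$ and $c>0$ depends only on the law (Theorem 2).
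- For every such law and every $\kappa>0$, we construct a fleet with six truck sizes and an empty core (Theorem 3). For $\kappa\le1$, the number of trucks matches Theorem 2 up to a constant factor (Corollary 1).
- For arbitrary wake factors in $[1,1+\delta]$, we give a closed-form tolerance that ensures a nonempty core. It is exact when there are at least six trucks of each type (Theorem 4).

Under these laws, neither a mix of sizes nor a mix of energy types can empty the core alone, but the two together can.

Section 2 formulates the game. Section 3 constructs stable allocations, and Section 4 constructs fleets that have none. Section 5 treats arbitrary wake factors. Section 6 gives numerical examples, and Section 7 concludes.

*Notation:* For a vector $x$ and a set $\mathcal S$, let $x(\mathcal S)=\sum_{i\in\mathcal S}x_i$. We write $z^+=\max\{z,0\}$. The first and mixed partial derivatives of $g(s,t)$ are $g_1$, $g_2$ and $g_{12}$.

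## 2 Problem formulation

### 2.1 Platooning with wake-dependent savings

A fleet $\mathcal N=\{1,\dots,N\}$ consists of a set $\mathcal N_e$ of $N_e$ ETs and a set $\mathcal N_f$ of $N_f$ FPTs. As in Bai et al. (2025a), the trucks share one route, all of them may travel in one platoon, and the leader saves nothing. Truck $j$ has the coefficient $\epsilon_j\in\{\epsilon_e,\epsilon_f\}$ of its type, where $0<\epsilon_e\le\epsilon_f$. Directly behind truck $i$, it saves

$$a_{ij}=\epsilon_j r_{ij},$$

where $r_{ij}>0$ is the *wake factor*. The model of Bai et al. is the case $r_{ij}\equiv1$.

**Definition 1 (Wake law).** A wake law is a twice continuously differentiable function $g$ on $[0,1]^2$ such that, for some constants $0<\mu\le K$,

$$\mu\le g,\ g_1,\ g_{12}\le K,\qquad 0\le g_2\le K .$$

A fleet obeys $g$ if each truck has a size $s_i\in[0,1]$ and $r_{ij}=g(s_i,s_j)$.

Larger trucks thus give better shelter and gain more from it. The basic example is $g(s,t)=\beta(s)\alpha(t)$, with smooth positive factors whose derivatives are positive. Here $\alpha(t)$ represents the follower's drag, and $\beta(s)$ the share of it removed by the truck ahead. The laws $1+\eta(1+s)(1+t)$ with $\eta>0$ come arbitrarily close to the type-based model.

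### 2.2 Coalitional game formulation

The benefit of an ordering $\pi=(\pi_1,\dots,\pi_{|\mathcal S|})$ of a coalition $\mathcal S$ and the value of the coalition are

$$w(\pi)=\sum_{l=1}^{|\mathcal S|-1}a_{\pi_l\pi_{l+1}},\qquad v(\mathcal S)=\max_\pi w(\pi),$$

with $v(\emptyset)=0$. Concatenating two orderings shows that the game $G=(\mathcal N,v)$ is superadditive. A single platoon therefore remains optimal.

**Definition 2 (Core).** The core of $G$ consists of all $x\in\mathbb R^N$ with $x(\mathcal N)=v(\mathcal N)$ and $x(\mathcal S)\ge v(\mathcal S)$ for every $\mathcal S\subseteq\mathcal N$.

**Definition 3 (Critical fleet size).** Given a wake law $g$ and $\kappa=\epsilon_f/\epsilon_e-1$, let $N^*(g,\kappa)$ be the least number of trucks in a fleet that obeys $g$ and has an empty core. It is infinite if no such fleet exists.

We address two questions:

(i) How large is $N^*(g,\kappa)$?

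(ii) If no law is assumed, how much may the wake factors vary before the core can be empty?

All our stable allocations pay fixed amounts to all trucks but one, which receives the remainder.

**Lemma 1.** *Let $m\in\mathcal N$, and suppose that the numbers $x_k$, $k\ne m$, satisfy*

*(a) $v(\mathcal S)\le x(\mathcal S)$ whenever $m\notin\mathcal S$;*

*(b) $v(\mathcal N)\ge v(\mathcal S)+x(\mathcal N\setminus\mathcal S)$ whenever $m\in\mathcal S$.*

*Then setting $x_m=v(\mathcal N)-x(\mathcal N\setminus\{m\})$ gives a core allocation.*

**Proof.** Efficiency holds by construction, and (a) covers the coalitions without $m$. If $m\in\mathcal S$, then $x(\mathcal S)=v(\mathcal N)-x(\mathcal N\setminus\mathcal S)\ge v(\mathcal S)$ by (b). $\square$

## 3 Stable payoff allocation

In this section and the next, the fleet obeys a wake law $g$. We choose the monetary unit so that $\epsilon_e=1$ and $\epsilon_f=1+\kappa$, and index the trucks so that $s_1\le\dots\le s_N$. The number $a_{kk}=\epsilon_kg(s_k,s_k)$ is what truck $k$ would save behind a truck of its own size.

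### 3.1 Single-energy fleets

Inserting $k$ between a truck $i$ and its follower $j$ raises the benefit by $a_{kk}+\Gamma(i,k,j)$, where

$$\Gamma(i,k,j)=a_{ik}+a_{kj}-a_{ij}-a_{kk}.$$

**Lemma 2.** *(i) For all $i,k,j$, there are $\lambda\in[\mu,K]$ and $\theta\in[-K,K]$ such that*

$$\Gamma(i,k,j)=(s_i-s_k)\big(\lambda(s_k-s_j)+\theta\kappa\big).\tag{1}$$

*(ii) If $k\notin\mathcal S$ and $\mathcal S$ contains an index larger than $k$, then*

$$v(\mathcal S\cup\{k\})\ge v(\mathcal S)+a_{kk}-K\kappa.\tag{2}$$

*(iii) Let $\pi$ be an ordering of $\mathcal S\neq\emptyset$, and let $d_l=s_{\pi_l}-s_{\pi_{l+1}}$. Then*

$$w(\pi)\le\sum_{j\in\mathcal S}a_{jj}-\mu-\frac\mu4\sum_l d_l^2+\frac{K^2}{\mu}N\kappa^2.\tag{3}$$

**Proof.** (i) We have

$$\Gamma(i,k,j)=\int_{s_k}^{s_i}\big[\epsilon_kg_1(s,s_k)-\epsilon_jg_1(s,s_j)\big]\,ds .$$

The integrand is $g_1(s,s_k)-g_1(s,s_j)$ plus a difference of two numbers in $[0,K\kappa]$. The mean value theorem gives (1).

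(ii) In an optimal ordering of $\mathcal S$, let $i$ be the rearmost truck with $i>k$, and insert $k$ directly behind it. If $i$ was last, the gain is $a_{ik}\ge a_{kk}$. Otherwise its follower $j$ satisfies $j<k$. Then $s_j\le s_k\le s_i$, and (1) gives $\Gamma(i,k,j)\ge-K\kappa$.

(iii) Let $\Psi(s)=\int_0^sg_1(u,u)\,du$. Since $g_{12}\ge\mu$, for all $s$ and $t$,

$$g(s,t)-g(t,t)-\Psi(s)+\Psi(t)=\int_t^s\big[g_1(u,t)-g_1(u,u)\big]du\le-\frac\mu2(s-t)^2 .$$

With $d=s_i-s_j$, it follows that

$$\begin{aligned}a_{ij}-a_{jj}&\le\Psi(s_i)-\Psi(s_j)-\tfrac\mu2d^2+K\kappa|d|\\&\le\Psi(s_i)-\Psi(s_j)-\tfrac\mu4d^2+K^2\kappa^2/\mu .\end{aligned}$$

Close $\pi$ into a cycle by adding the pair (last truck, leader), and sum this inequality around the cycle. The $\Psi$ terms cancel. The added pair contributes at least $\mu$ to the weight of the cycle, which proves (3). $\square$

**Theorem 1.** *Suppose that the fleet obeys a wake law and all trucks have the same energy type. Then the allocation that pays $a_{kk}$ to each truck $k<N$ and the remainder to truck $N$ lies in the core.*

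**Proof.** After rescaling, we may take $\kappa=0$. We apply Lemma 1 with $m=N$. Condition (a) follows from (3). Condition (b) follows by inserting the missing trucks one at a time and using (2). $\square$

Theorem 1 is an asymmetric counterpart, for platoons, of Okamoto's (2004) result on symmetric Monge matrices. It shows that differences in size alone never empty the core.

### 3.2 Mixed-energy fleets

For $\kappa>0$, the same argument gives stability when $N$ is below a constant multiple of $\kappa^{-1}$, because (2) loses $K\kappa$ per truck. To reach order $\kappa^{-2}$, we show that most insertions cost much less. The reason is that an optimal ordering cannot jump over many trucks of intermediate size.

**Lemma 3.** *There is a constant $Q=Q(\mu,K)$ with the following property. If $N\kappa^2\le1$ and $j$ directly follows $i$ in an optimal ordering $\pi$ of $\mathcal S$, then*

$$\sum_{k\in\mathcal S\setminus\{i,j\}}\Gamma(i,k,j)^+\le Q .$$

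**Proof.** As $\kappa\le1$, every saving is at most $2K$. Ordering $\mathcal S$ by decreasing size gives $v(\mathcal S)\ge\sum_{k\in\mathcal S}a_{kk}-2K$. By (3), the optimal ordering therefore satisfies

$$\sum_ld_l^2\le\frac4\mu\Big(2K+\frac{K^2}\mu\Big)\le D:=\frac{12K^2}{\mu^2}.$$

Let $a_{kk}+L_k$ be the benefit lost by deleting $k$ from $\pi$. If $k$ is first or last, then $L_k\le2K$. If $k=\pi_l$ is interior, then (1) gives

$$L_k=\Gamma(\pi_{l-1},k,\pi_{l+1})\le K|d_{l-1}|(|d_l|+\kappa)\le K(d_{l-1}^2+d_l^2+\kappa^2).$$

Hence $\sum_kL_k^+\le Q:=K(2D+5)$.

Moving a truck $k\notin\{i,j\}$ to the place between $i$ and $j$ changes the benefit by $\Gamma(i,k,j)-L_k$. Optimality of $\pi$ gives $\Gamma(i,k,j)\le L_k$, and the result follows. $\square$

**Theorem 2.** *For every wake law, there is a constant $c=c(\mu,K)>0$ such that every fleet obeying the law with $N\kappa^2\le c$ has a nonempty core.*

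**Proof.** By Theorem 1, we may assume $\kappa>0$. Set

$$J=\lceil15K/\mu\rceil,\qquad\tau=1/J,\qquad R=Q/(\mu\tau).$$

Since $N\kappa^2\le c$ implies $\kappa\le\sqrt c$, we can choose $c\le1$ so small that

$$K\kappa\le\mu\tau,\qquad 2KJ(R+3)\sqrt\kappa\le\frac\mu3,\qquad\frac{K^2}\mu N\kappa^2\le\frac\mu3.\tag{4}$$

Partition $[0,1]$ into $J$ intervals of length $\tau$, called *cells*. The trucks whose sizes lie in one cell have consecutive indices. Let $W_i$ be the sum of $s_l-s_i$ over all trucks $l>i$ in the cell of $i$.

Call a truck $k<N$ *regular* if $k$ and $k+1$ share a cell and $W_{k+1}>R$. With $\rho_k=s_{k+1}-s_k$, define

$$y_k=\begin{cases}5K\tau\rho_k,&\text{if $k$ is regular},\\2K\min\{\kappa,\rho_k\},&\text{otherwise.}\end{cases}$$

We show in three steps that the payoffs $x_k=a_{kk}-y_k$ satisfy Lemma 1 with $m=N$.

(S1) *If $k\notin\mathcal S$ and $\{k+1,\dots,N\}\subseteq\mathcal S$, where $k<N$, then*

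$$v(\mathcal S\cup\{k\})\ge v(\mathcal S)+x_k.\tag{5}$$

Insert $k$ directly behind $i=k+1$ in an optimal ordering of $\mathcal S$. If $i$ was last, the gain is at least $a_{kk}$. Otherwise let $j$ be its follower. By (1),

$$-\Gamma(i,k,j)\le K\rho_k\big((s_j-s_k)^++\kappa\big).\tag{6}$$

The right side is at most $2K\rho_k$. Together with (2), this proves (5) when $k$ is not regular.

Let $k$ be regular, and suppose that $s_j-s_i>3\tau$. Every truck $l>i$ in the cell of $i$ then belongs to $\mathcal S\setminus\{i,j\}$ and satisfies $s_j-s_l>2\tau$. By (1) and (4),

$$\Gamma(i,l,j)\ge(s_l-s_i)(2\mu\tau-K\kappa)\ge\mu\tau(s_l-s_i).$$

These terms sum to at least $\mu\tau W_i>Q$, contradicting Lemma 3. Hence $s_j-s_k\le4\tau$. As $\kappa\le\tau$, inequality (6) gives (5).

(S2) *The deductions satisfy $\sum_{k<N}y_k\le2\mu/3$.*

Since $\sum_k\rho_k\le1$, the regular trucks contribute at most $5K\tau\le\mu/3$.

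Consider a nonempty cell with highest index $b$. Within the cell, $W_i$ is nonincreasing in $i$. The trucks of the cell that are not regular are therefore $b,b-1,\dots,b-p$ for some $p\ge0$. If $p\ge1$, then

$$\sum_{l=1}^{p-1}l\,\rho_{b-l}=W_{b-p+1}\le R .$$

We bound the sum of $\min\{\kappa,\rho_{b-l}\}$ over $0\le l\le p$, omitting truck $N$ if it occurs.

- The terms $l=0$ and $l=p$ total at most $2\kappa\le2\sqrt\kappa$.
- The terms with $1\le l\le\kappa^{-1/2}$ total at most $\sqrt\kappa$.
- The terms with $\kappa^{-1/2}<l<p$ total at most $R\sqrt\kappa$.

Over all cells, these trucks contribute at most $2KJ(R+3)\sqrt\kappa\le\mu/3$.

(S3) If $\mathcal S$ is nonempty and omits truck $N$, then (3), (4) and (S2) give

$$v(\mathcal S)\le\sum_{k\in\mathcal S}a_{kk}-\frac{2\mu}3\le x(\mathcal S).$$

This is condition (a). If $\mathcal S$ contains truck $N$, insert the missing trucks in decreasing order of index. Inequality (5) applies at every step and gives condition (b). $\square$

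**Remark 1.** The proof uses only $1\le\epsilon_j\le1+\kappa$. Theorem 2 therefore also holds when each carrier has its own coefficient between $\epsilon_e$ and $\epsilon_f$.

## 4 Mixed-energy fleets with an empty core

In a single-energy fleet, the trucks that give the best shelter also value shelter most. A price gap breaks this alignment, since a small FPT may value a good wake more than a large ET does. We use this to build a fleet in which the best assignment of followers splits into three closed groups. The whole fleet must pay for two exchanges to join the groups. Suitable coalitions that omit one truck pay, on average, for only one and a half.

### 4.1 A six-class obstruction

Consider six classes of identical trucks. Classes 1 and 4 contain $n\ge2$ trucks each, and each other class contains one truck. Denote the class sizes by $n_p$.

Let $\bar q=q+3$ for $q\le3$ and $\bar q=q-3$ for $q\ge4$. Let $B_{pq}$ be the saving of a class-$\bar q$ truck behind a class-$p$ truck. For $1\le p,q\le5$, define

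$$\Delta_{pq}=B_{pq}+B_{p+1,q+1}-B_{p,q+1}-B_{p+1,q},\qquad\gamma_p=\Delta_{pp},\qquad\gamma=\min_p\gamma_p .$$

**Lemma 4.** *Suppose that all $\Delta_{pq}$ are nonnegative and that $B_{11}$ is a smallest entry of $B$. The core is empty if*

$$n\,(4\gamma-\gamma_1-\gamma_2-\gamma_3)>B_{11}.\tag{7}$$

**Proof.** Let $T=\sum_pn_pB_{pp}$ and $P=B_{11}+B_{44}$. We bound $v(\mathcal N)$ from above and then exhibit coalitions whose claims cannot all be met. The first step follows the subtour-patching idea of Gilmore and Gomory (1964).

(S1) Close any ordering of $\mathcal N$ into a cycle. Let $z_{pq}$ count the class-$p$ trucks followed in this cycle by a class-$\bar q$ truck. Since $n_{\bar q}=n_q$, the matrix $z$ has the same row and column sums as $\operatorname{diag}(n_1,\dots,n_6)$. The expansion

$$B_{pq}=B_{p1}+B_{1q}-B_{11}+\sum_{k<p,\ l<q}\Delta_{kl}$$

therefore yields

$$T-\sum_{p,q}z_{pq}B_{pq}=\sum_{k,l=1}^5\Delta_{kl}\Phi_{kl},\qquad\Phi_{kl}=\sum_{p>\max\{k,l\}}n_p-\sum_{p>k,\ q>l}z_{pq}.$$

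The row and column sums show that each $\Phi_{kl}$ is a nonnegative integer, and that

$$\Phi_{kk}=\sum_{p>k\ge q}z_{pq}=\sum_{p\le k<q}z_{pq}.$$

Suppose that at most one of $\Phi_{11},\dots,\Phi_{55}$ is positive. Then, for some $k$, all off-diagonal entries of $z$ vanish except possibly $z_{k,k+1}$ and $z_{k+1,k}$. One of the pairs $\{1,4\}$, $\{2,5\}$, $\{3,6\}$ is disjoint from $\{k,k+1\}$. Every truck in those two classes is followed by a truck in the same two classes. This is impossible in a single cycle through $\mathcal N$.

The cycle thus has weight at most $T-2\gamma$. Its closing pair has weight at least $B_{11}$, so

$$v(\mathcal N)\le T-2\gamma-B_{11}.\tag{8}$$

(S2) Let $i$ be any truck of class 4 and $j$ any truck of class 1. Listing classes from front to rear, order $\mathcal N\setminus\{i\}$ and $\mathcal N\setminus\{j\}$ as

$$\pi'=\big((4,1)^{n-1},5,2,6,3,1\big),\qquad\pi''=\big(4,6,3,5,2,(4,1)^{n-1}\big),$$

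where an exponent denotes repetition. Put $E=(n-2)B_{11}+(n-1)B_{44}+B_{55}+B_{66}$. Then

$$w(\pi')=E+B_{12}+B_{23}+B_{34},\qquad w(\pi'')=E+B_{21}+B_{32}+B_{43}.$$

Using $B_{p,p+1}+B_{p+1,p}=B_{pp}+B_{p+1,p+1}-\gamma_p$, we obtain

$$w(\pi')+w(\pi'')=2T-P-2B_{11}-\gamma_1-\gamma_2-\gamma_3.\tag{9}$$

(S3) Suppose that $x$ lies in the core. Each truck $k$ then receives at most $v(\mathcal N)-v(\mathcal N\setminus\{k\})$. By (8) and (9),

$$x_i+x_j\le P-(4\gamma-\gamma_1-\gamma_2-\gamma_3).$$

Sum this over $n$ disjoint pairs $(i,j)$. By (7), classes 1 and 4 together receive less than $nP-B_{11}$. They can earn $nP-B_{11}$ on their own with the ordering $(4,1)^n$, a contradiction. $\square$

### 4.2 The critical fleet size

The obstruction occurs under every wake law.

**Theorem 3.** *For every wake law $g$, there is a constant $C=C(g)$ such that, for every $\kappa>0$, some fleet obeying $g$ has six distinct sizes, at most $C\max\{1,\kappa^{-2}\}$ trucks, and an empty core.*

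**Proof.** By continuity, there are $\ell\in(0,1]$ and $\nu\in[\mu,K]$ with $\nu\le g_{12}\le5\nu/4$ on $[0,\ell]^2$. Set

$$h=\min\Big\{\frac\ell5,\ \frac{\mu\kappa}{6K}\Big\}.$$

For a number $u\in[0,h]$ chosen below, give the six classes the sizes

$$(t_1,\dots,t_6)=(0,\ h,\ 2h,\ 2h+u,\ 3h+u,\ 4h+u).$$

Let classes 1–3 be FPTs and classes 4–6 be ETs. Then

$$B_{pq}=\begin{cases}g(t_p,t_{q+3}),&q\le3,\\(1+\kappa)\,g(t_p,t_{q-3}),&q\ge4.\end{cases}$$

We check the three hypotheses of Lemma 4.

(S1) For $q\ne3$, the number $\Delta_{pq}$ is the integral of $g_{12}$ over a rectangle, multiplied by $1$ if $q\le2$ and by $1+\kappa$ if $q\ge4$. It is therefore nonnegative, and

$$\nu h^2\le\gamma_1,\gamma_2\le\tfrac54\nu h^2,\qquad\gamma_4,\gamma_5\ge\nu h^2 .$$

For $q=3$,

$$\Delta_{p3}=\int_{t_p}^{t_{p+1}}\big[(1+\kappa)g_1(s,0)-g_1(s,t_6)\big]\,ds .$$

The integrand is at least $\mu\kappa-5Kh\ge Kh$, so $\Delta_{p3}\ge0$. Moreover, $\gamma_3$ is continuous in $u$, vanishes at $u=0$, and is at least $Kh^2\ge\nu h^2$ at $u=h$. Choose $u\in(0,h]$ with $\gamma_3=\nu h^2$.

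(S2) Since $g$ is nondecreasing in both arguments, $B_{pq}\ge g(0,t_4)=B_{11}$ for $q\le3$. For $q\ge4$,

$$B_{pq}\ge g(0,0)+\mu\kappa\ge g(0,0)+3Kh\ge g(0,t_4)=B_{11}.$$

(S3) By (S1), $\gamma=\nu h^2$ and $4\gamma-\gamma_1-\gamma_2-\gamma_3\ge\mu h^2/2$. Also $B_{11}\le K$. Hence (7) holds for $n=\lfloor2K/(\mu h^2)\rfloor+1$.

The core is empty, and the fleet has $2n+4\le4K/(\mu h^2)+6$ trucks. The definition of $h$ gives the stated bound. $\square$

Theorems 1–3 together answer question (i).

**Corollary 1.** *For every wake law $g$, we have $N^*(g,0)=\infty$. There are constants $c,C>0$, depending only on $g$, such that*

$$c\,\kappa^{-2}<N^*(g,\kappa)\le C\,\kappa^{-2}\qquad\text{for }0<\kappa\le1 .$$

**Remark 2.** Theorem 3 applies to $g=1+\eta(1+s)(1+t)$ for every $\eta>0$. Whenever $\epsilon_e<\epsilon_f$, an arbitrarily small smooth perturbation of the type-based model therefore leaves some fleet with no stable allocation. That fleet may be much larger than present platoons. Section 6 gives a 14-truck example under a stronger wake effect.

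## 5 Trade-off between stability and wake variation

We now drop the wake law and fix the fleet composition. The only assumption is that $1\le r_{ij}\le1+\delta$ for all $i\ne j$.

A digraph is *hypohamiltonian* if it has no Hamiltonian cycle, but deleting any one vertex leaves a digraph that has one. We use the theorem that a hypohamiltonian digraph exists on $n$ vertices for every $n\ge6$ (Thomassen, 1978). The vertex splitting below comes from the construction of hypotraceable digraphs (Grötschel et al., 1980). Graphs of these kinds are also classical tools in the study of traveling salesman polytopes (Grötschel, 1980).

**Theorem 4.** *Let $N_e,N_f\ge1$ and $N\ge3$, and define*

$$\delta^*=\frac{\epsilon_e}{\epsilon_e(N_e-1)+\epsilon_f(N_f-1)}.\tag{10}$$

*(i) If $\delta\le\delta^*$, the core is nonempty for all wake factors in $[1,1+\delta]$. A core allocation is obtained by choosing any FPT $m$, paying $\epsilon_k$ to every $k\ne m$, and paying the remainder to $m$.*

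*(ii) If $N_e,N_f\ge6$ and $\delta>\delta^*$, there are wake factors in $[1,1+\delta]$ for which the core is empty.*

**Proof.** Let $H=\epsilon(\mathcal N)-\epsilon_e-\epsilon_f$, so that $\delta^*=\epsilon_e/H$.

(i) If $\mathcal S$ is nonempty and omits $m$, then $\epsilon(\mathcal S)-\epsilon_e\le H$. Its leader has coefficient at least $\epsilon_e$, so

$$v(\mathcal S)\le(1+\delta)\big(\epsilon(\mathcal S)-\epsilon_e\big)\le\epsilon(\mathcal S)-\epsilon_e+\delta H\le\epsilon(\mathcal S).$$

Appending truck $k$ to any nonempty platoon adds at least $\epsilon_k$. Both conditions of Lemma 1 therefore hold.

(ii) We construct the factors, bound the value of the fleet, and compare it with the values of the coalitions that omit one truck.

(S1) Take hypohamiltonian digraphs $D_e$ on $\mathcal N_e$ and $D_f$ on $\mathcal N_f$. Every vertex of such a digraph $D$ lies on a cycle. Moreover, $D$ has a Hamiltonian path: take an arc $(i,j)$ and continue from $j$ around a Hamiltonian cycle of $D-i$. Fix a Hamiltonian path $\pi_e$ of $D_e$ from $e_1$ to $e_2$, and a Hamiltonian path $\pi_f$ of $D_f$ from $f_1$ to $f_2$.

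Obtain $A_e$ from the arcs of $D_e$ by replacing each arc $(i,e_1)$ with $(i,f_1)$. Obtain $A_f$ from the arcs of $D_f$ by replacing each arc $(f_2,j)$ with $(e_2,j)$. The arcs of $\pi_e$ and $\pi_f$ are unchanged.

The only possible common arc of $A_e$ and $A_f$ is $(e_2,f_1)$. It is not in $A_e$, because $(e_2,e_1)$ would close $\pi_e$ into a Hamiltonian cycle. We may therefore define

$$a_{ij}=\begin{cases}\epsilon_j+\delta\epsilon_e,&(i,j)\in A_e,\\\epsilon_j+\delta\epsilon_f,&(i,j)\in A_f,\\\epsilon_j,&\text{otherwise.}\end{cases}$$

Every arc of $A_f$ ends at an FPT, so all factors $a_{ij}/\epsilon_j$ lie in $[1,1+\delta]$.

(S2) The arcs of $A_e$ lie on the $N_e+1$ vertices $\mathcal N_e\cup\{f_1\}$. None enters $e_1$ and none leaves $f_1$. If an ordering used $N_e$ of these arcs, they would form a path from $e_1$ through all ETs to $f_1$. This would give a Hamiltonian cycle of $D_e$. Hence an ordering uses at most $N_e-1$ arcs of $A_e$.

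The same argument on $\mathcal N_f\cup\{e_2\}$ shows that it uses at most $N_f-1$ arcs of $A_f$. Therefore

$$v(\mathcal N)\le V:=\epsilon(\mathcal N)-\epsilon_e+\delta H.\tag{11}$$

(S3) For each truck $k$, we order $\mathcal N\setminus\{k\}$ with an ET as leader, using $N_e-1$ arcs of $A_e$ and $N_f-1$ arcs of $A_f$.

(C1) Let $k\in\mathcal N_e$, and take a Hamiltonian cycle of $D_e-k$. If $k\ne e_1$, list its vertices starting at $e_1$. If $k=e_1$, list them ending at an in-neighbor of $e_1$ in $D_e$. In both cases, the last vertex has an arc of $A_e$ to $f_1$. Append $\pi_f$.

(C2) Let $k\in\mathcal N_f$, and take a Hamiltonian cycle of $D_f-k$. If $k\ne f_2$, list its vertices ending at $f_2$. If $k=f_2$, list them starting at an out-neighbor of $f_2$ in $D_f$. In both cases, $A_f$ has an arc from $e_2$ to the first vertex. Put $\pi_e$ in front.

Thus $v(\mathcal N\setminus\{k\})\ge V-\epsilon_k$ for every $k$. If the core were nonempty, summing its inequalities for these $N$ coalitions and using (11) would give

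$$(N-1)V\ge(N-1)\,v(\mathcal N)\ge NV-\epsilon(\mathcal N).$$

Hence $V\le\epsilon(\mathcal N)$, that is, $\delta H\le\epsilon_e$. This contradicts $\delta>\delta^*$. $\square$

Theorem 4 answers question (ii) for fleets with at least six trucks of each type. For these fleets, no allocation rule tolerates more variation than the simple rule in part (i). The tolerance is at most $1/(N-2)$, and it tends to zero with $\epsilon_e/\epsilon_f$ even when the fleet composition is fixed.

## 6 Numerical examples

*Parameter settings:* We take the values used by Bai et al. (2025a): $\epsilon_e=0.048$ €/km and $\epsilon_f=0.07$ €/km for a $10\%$ reduction in energy use, with at most 15 trucks per platoon. The wake factors below are constructed and are not fitted to measurements.

### 6.1 An empty core with 14 trucks

Consider the wake law

$$g(s,t)=\frac{1+20s}{10}\cdot\frac{13+5t}{15}.$$

Its first factor corresponds to a reduction between $1\%$ and $21\%$, depending on the truck ahead. Use the fleet of Section 4.1 with $n=5$ and class sizes $t_p=(p-1)/5$. Classes 1–3 are FPTs and classes 4–6 are ETs, giving seven trucks of each type.

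In units of $1/150000$ €/km, we have $B_{pq}=(4p-3)b_q$, where

$$b=(768,816,864,910,980,1050).$$

All $\Delta_{pq}$ are positive, $B_{11}=768$ is the smallest entry, and

$$(\gamma_1,\dots,\gamma_5)=(192,192,184,280,280).$$

The proof of Lemma 4 gives the following bounds.

| Coalition | Value |
|---|---|
| All 14 trucks | at most 112420 |
| All but one truck of class 4 | at least 101660 |
| All but one truck of class 1 | at least 110750 |
| Classes 1 and 4 | at least 62222 |

By the first three rows, a core allocation could pay classes 1 and 4 at most

$$5\,(2\cdot112420-101660-110750)=62150<62222 .$$

The core is therefore empty. By Theorem 1, the same 14 trucks have a core allocation if all are electric or all are fuel-powered.

### 6.2 Tolerance of a 15-truck fleet

For $N_e=6$ and $N_f=9$, formula (10) gives $\delta^*=0.048/0.8=0.06$. If every follower's reduction lies between $10\%$ and $10.6\%$, a stable allocation exists. For any larger upper limit, some pattern of reductions leaves the core empty.

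## 7 Conclusion

This paper identified two limits of core-stable benefit allocation when a follower's saving depends on the truck ahead. Under any wake law in the sense of Definition 1, single-energy fleets are always stable, while the smallest unstable mixed-energy fleet has $\Theta(\kappa^{-2})$ trucks for $0<\kappa\le1$. Without a law, formula (10) is the exact tolerance for fleets with at least six trucks of each type.

These results concern exact stability, and the shortfall in the 14-truck example is small in monetary terms. The constants in Corollary 1 have not been optimized. We also leave open the exact tolerance when one type has fewer than six trucks, and the worst-case subsidy needed to restore stability.

## References

Bai, T., Ru, X., Johansson, K. H., Mårtensson, J., and Malikopoulos, A. A. (2025a). Stable and fair benefit allocation in mixed-energy truck platooning: A coalitional game approach. arXiv:2507.16923.

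Bai, T., Ru, X., and Malikopoulos, A. A. (2025b). Optimal platoon formation and stable benefit allocation in mixed-energy truck fleets under size limitations. arXiv:2512.06283.

Bouchery, Y., Hezarkhani, B., and Stauffer, G. (2022). Coalition formation and cost sharing for truck platooning. *Transportation Research Part B*, 165, 15–34.

Chen, Z.-L., and Hall, N. G. (2026). Vehicle platooning. arXiv:2608.09864.

Dehez, P. (2013). Cooperative provision of indivisible public goods. *Theory and Decision*, 74, 13–29.

Gilmore, P. C., and Gomory, R. E. (1964). Sequencing a one state-variable machine: A solvable case of the traveling salesman problem. *Operations Research*, 12, 655–679.

Grötschel, M. (1980). On the monotone symmetric travelling salesman problem: Hypohamiltonian/hypotraceable graphs and facets. *Mathematics of Operations Research*, 5, 285–292.

Grötschel, M., Thomassen, C., and Wakabayashi, Y. (1980). Hypotraceable digraphs. *Journal of Graph Theory*, 4, 377–381.

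Okamoto, Y. (2004). Traveling salesman games with the Monge property. *Discrete Applied Mathematics*, 138, 349–369.

Potters, J. A. M., Curiel, I. J., and Tijs, S. H. (1992). Traveling salesman games. *Mathematical Programming*, 53, 199–211.

Sun, X., and Yin, Y. (2019). Behaviorally stable vehicle platooning for energy savings. *Transportation Research Part C*, 99, 37–52.

Tamir, A. (1989). On the core of a traveling salesman cost allocation game. *Operations Research Letters*, 8, 31–34.

Thomassen, C. (1978). Hypohamiltonian graphs and digraphs. In *Theory and Applications of Graphs*, Lecture Notes in Mathematics 642, 557–571. Springer.
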